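# The Smallest Linear Relaxations That Dominate the Reformulation-Linearization Technique for Polynomial Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a polynomial program of degree $\delta$ in $n$ bounded variables, the Reformulation-Linearization Technique (RLT) of Sherali and Tuncbilek imposes $\binom{2n+\delta-1}{\delta}$ bound factor constraints on $\binom{n+\delta}{\delta}$ monomials. We ask how many inequalities a linear relaxation needs in order to be at least as tight, if it does not depend on the coefficients of the program. Without auxiliary variables, no inequality can be saved. With them, for fixed $\delta$ and $n\to\infty$, the least number of inequalities per monomial tends to $4^\delta/\binom{2\delta}{\delta}\approx\sqrt{\pi\delta}$, compared with $2^\delta$ for RLT. For all $n$ and $\delta$, this number lies between constant multiples of $m^{1/2}$ and $m^{3/2}\ln(2m+1)$, where $m=\min\{n,\delta\}$. The constructions use bound factor products of order higher than $\delta$, while the lower bounds allow arbitrary auxiliary variables. For a prescribed set of multilinear terms, we give an exact formula for the minimum size.

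**Key words.** Reformulation-linearization, polynomial programs, bound factors, extended formulations, covering designs.

## 1. Introduction

This paper studies the size of linear relaxations for the polynomial program

$$\text{PP}(\Omega):\ \text{Minimize}\{\phi_0(x): x\in Z\cap\Omega\},$$

where $\Omega=\{x: l_j\le x_j\le u_j,\ j\in N\}$, $N=\{1,\dots,n\}$, and $Z$ is defined by polynomial equations and inequalities. All polynomials have degree at most $\delta\ge1$. We assume finite bounds with $l_j<u_j$, and rescale so that $\Omega=[0,1]^n$. For $\alpha\in\mathbb Z_+^n$, write $|\alpha|=\sum_j\alpha_j$ and $x^\alpha=\prod_jx_j^{\alpha_j}$. A *bound factor product* is a polynomial

$$F_{a,b}(x)=\prod_{j\in N}x_j^{a_j}(1-x_j)^{b_j},\qquad a,b\in\mathbb Z^n_+ .$$

Its *type* is $a+b$ and its *order* is $|a+b|$. Let $\mathcal F$ be the set of products of order $\delta$, and let $[\cdot]_l$ denote linearization by the substitution $X_\alpha=x^\alpha$, with $X_0\equiv1$. The relaxation LP($\Omega$) of Sherali and Tuncbilek (1992) consists of the linearized program together with

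$$[F]_l\ge0\qquad\forall F\in\mathcal F. \tag{1}$$

The numbers of constraints (1), of monomials of degree at most $\delta$, and of monomials of degree exactly $\delta$ are, respectively,

$$M=\binom{2n+\delta-1}{\delta},\qquad D=\binom{n+\delta}{\delta},\qquad T=\binom{n+\delta-1}{\delta}=\frac{n}{n+\delta}\,D .$$

The ratio $M/D$ tends to $2^\delta$ as $n\to\infty$. We ask how much of this factor is needed to obtain the strength of (1).

To make the question precise, let $Q$ be a polyhedron in the variables $X_\alpha$, $1\le|\alpha|\le\delta$, and finitely many *auxiliary variables* $y$. We call $Q$ a *dominating relaxation* if

(i) for each $x\in\Omega$ there is a $y(x)$ such that $((x^\alpha),y(x))\in Q$, and

(ii) every point of $Q$ satisfies (1).

Its *size* is its number of inequalities; equations are not counted. Let $s(n,\delta)$ be the least size of a dominating relaxation. Condition (ii) holds exactly when replacing (1) by $Q$ weakens the bound for no program of degree at most $\delta$, as one sees by taking $\phi_0=F$. Like (1), the polyhedron $Q$ does not depend on the coefficients of the program. The linearized constraints of $Z$ are appended in either case and are not counted.

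Several methods reduce the size of LP($\Omega$). The $J$-set strategy of Dalkiran and Sherali (2013) retains only the types that occur as maximal monomials of the program, and so removes nothing when all monomials are present. The reduced RLT of Sherali, Dalkiran, and Liberti (2012) requires linear equality constraints. Rewriting the program in lower degree gives smaller relaxations, but these can be weaker (Sherali and Tuncbilek, 1997; González-Rodríguez and Naoum-Sawaya, 2025).

Monomials of higher degree, on the other hand, are a familiar means of tightening a relaxation. Examples include the hierarchy of Sherali and Adams (1990), tensor product Bernstein expansions (Garloff, 1986), and the pattern relaxations of Averkov, Peters, and Sager (2019). The Bernstein expansion of degree $\delta$ in each variable gives $s(n,\delta)\le(\delta+1)^n$, which is about $n!\,D$ for large $\delta$. As to lower bounds, a dimension count gives $s(n,\delta)\ge D$. Braun, Pokutta, and Zink (2014, Example 3.11) showed that, for fixed $\delta$, a linear formulation capturing all nonnegative functions of $\delta$ out of $n$ binary variables needs size of order at least $n^\delta$. These results fix the exponent of $n$, but leave the exponential factor between $D$ and $M$ undecided.

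We show that products of higher order remove almost all of this factor. Put $m=\min\{n,\delta\}$ and

$$\gamma_t=4^t\Big/\binom{2t}{t},\qquad t=0,1,2,\dots$$

This sequence is increasing, satisfies $\sqrt{\pi t}\le\gamma_t\le2\sqrt t$ for $t\ge1$, and is asymptotic to $\sqrt{\pi t}$. Theorem 1 states that $s(n,\delta)/D\to\gamma_\delta$ when $\delta$ is fixed and $n\to\infty$. The limiting numbers of inequalities per monomial therefore compare as follows.

| $\delta$ | 2 | 3 | 4 | 5 | 10 |
|---|---|---|---|---|---|
| RLT | 4 | 8 | 16 | 32 | 1024 |
| Smallest dominating relaxation | 2.67 | 3.20 | 3.66 | 4.06 | 5.68 |

Theorem 1 also determines $s(n,\delta)$ for all $n$ and $\delta$ within a factor $O(m\ln(2m+1))$. For example, when $\delta=n$, it gives $s(n,n)=4^{n+o(n)}$, whereas $M=6.75^{\,n+o(n)}$.

Section 2 constructs the smaller relaxations. Section 3 proves the lower bounds and gives the exact formula for multilinear terms. Section 4 illustrates that the smaller relaxations can be much tighter than RLT, and Section 5 describes what remains open.

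## 2. A Covering Based Linear Bounding Problem

The number of products of a given type $\beta$ is $w(\beta)=\prod_j(\beta_j+1)$. Call a finite set $\mathcal B\subseteq\mathbb Z^n_+$ a *cover* if every $\alpha$ with $|\alpha|=\delta$ satisfies $\alpha\le\beta$ componentwise for some $\beta\in\mathcal B$. Its *cost* is $\sum_{\beta\in\mathcal B}w(\beta)$. Define $Q(\mathcal B)$ by

$$[F_{a,b}]_l\ge0\qquad\text{whenever } a+b\in\mathcal B. \tag{2}$$

These are the $J$-set constraints for the monomials $x^\beta$, $\beta\in\mathcal B$, which need not occur in the program. The variables $X_\alpha$ with $|\alpha|>\delta$ serve as auxiliary variables.

**LEMMA 1.** *If $\mathcal B$ is a cover, then $Q(\mathcal B)$ is a dominating relaxation. Its size equals the cost of $\mathcal B$, and its number of variables is at most this cost.*

*Proof.* Condition (i) holds with $X_\alpha=x^\alpha$. If $a+b=\alpha\le\beta$, then expanding

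$$F_{a,b}=F_{a,b}\prod_{j\in N}\big(x_j+(1-x_j)\big)^{\beta_j-\alpha_j} \tag{3}$$

expresses $F_{a,b}$ as a nonnegative combination of products of type $\beta$. This gives (ii). Finally, the products of type $\beta$ involve only the $w(\beta)$ monomials that divide $x^\beta$. □

Identity (3) is the degree elevation behind Lemma 2 of Sherali and Tuncbilek (1992). It also shows that $\mathcal F$ spans the polynomials of degree at most $\delta$, so that $M\ge D$.

**REMARK 1.** *Use in Branch and Bound.* The same cover can be used at every node of the algorithm of Sherali and Tuncbilek, with the branching rule still applied to monomials of degree at most $\delta$. Each node then has a valid lower bound and a solution satisfying all bound factor constraints of order at most $\delta$, which is what their convergence proof uses. The condition $l_j<u_j$ is needed for (3), as Barros-González *et al.* (2026) point out. It is preserved because the algorithm branches at interior points.

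We now construct covers of small cost. We use the theorem of Rödl (1985) that, for fixed $k>\delta$ and $n\to\infty$, there is a family of $(1+o(1))\binom n\delta/\binom k\delta$ subsets of $N$ of size $k$ such that every subset of size $\delta$ lies in one of them.

**LEMMA 2.** *For fixed $\delta$ and $n\to\infty$, there is a cover of cost $(\gamma_\delta+o(1))D$.*

*Proof.* Take the incidence vectors of Rödl's family with $k=2\delta$. Each costs $4^\delta$, and together they cover all binary $\alpha$ with $|\alpha|=\delta$. There are $O(n^{\delta-1})$ other $\alpha$. Add each of them to the cover, at cost $w(\alpha)\le2^\delta$. The result follows since $D=(1+o(1))\binom n\delta$. □

For general $n$ and $\delta$, we use random selection followed by repair, as in the covering arguments of Erdős and Spencer (1974).

**LEMMA 3.** *For all $n,\delta\ge1$, there is a cover of cost at most $9m^{3/2}\ln(2m+1)\,D$.*

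*Proof.* Suppose first that $\delta\le2n^2$, and put $L=\ln(M/D)\ge0$. Select each $\beta$ with $|\beta|=2\delta$ independently, with probability $\min\{1,L/T\}$. Each $\alpha$ with $|\alpha|=\delta$ lies below exactly $T$ such vectors, so it remains uncovered with probability at most $e^{-L}$. Add every uncovered $\alpha$ to the selection. The expected cost of these additions is at most $e^{-L}M=D$.

The sum of $w(\beta)$ over $|\beta|=2\delta$ is the number of products of order $2\delta$. Hence, the expected cost of the random selection is at most

$$\frac LT\binom{2n+2\delta-1}{2\delta}=\frac LD\binom{2n+2\delta}{2\delta}=LD\,\frac{\gamma_n\gamma_\delta}{\gamma_{n+\delta}}\le LD\gamma_m .$$

By the arithmetic-geometric mean inequality, $w(\alpha)\le(1+\delta/n)^n$ when $|\alpha|=\delta$. Since $T\le D$, this gives $L\le n\ln(1+\delta/n)$. The last expression is at most $\delta$, and is also at most $n\ln(2n+1)$. Thus $L\le m\ln(2m+1)$, and some cover has cost at most

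$$(1+\gamma_mL)D\le3m^{3/2}\ln(2m+1)\,D. \tag{4}$$

Now suppose that $\delta>2n^2$. Put $q=\lfloor\delta/n^2\rfloor$ and $\delta'=\lfloor\delta/q\rfloor$, so that $n^2\le\delta'\le2n^2$. Take a cover for degree $\delta'$ satisfying (4), and replace each member $\beta'$ by the vector $\beta$ with $\beta_j=q(\beta_j'+1)-1$. If $|\alpha|=\delta$, then the vector $(\lfloor\alpha_j/q\rfloor)_j$ has sum at most $\delta'$. It therefore lies below some $\beta'$, and then $\alpha\le\beta$. We thus have a cover for degree $\delta$, and the cost has been multiplied by $q^n$. Finally,

$$q^n\binom{n+\delta'}{n}\le\frac{(\delta+qn)^n}{n!}\le\Big(1+\frac1n\Big)^n\frac{\delta^n}{n!}\le eD .$$

Since $\min\{n,\delta'\}=n=m$ and $3e<9$, the proof is complete. □

## 3. Lower Bounds on the Size of a Bounding Problem

Throughout this section, $Q$ is a dominating relaxation of size $s$. Fix a choice of $y(x)$ in (i), and let $g_k(x)\ge0$ be the slack of the $k$th inequality of $Q$ at $((x^\alpha),y(x))$. The functions $g_k$ need not be polynomials, or even continuous. We begin with the factorization argument of Yannakakis (1991).

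**LEMMA 4.** *There are numbers $\lambda_{Fk}\ge0$ such that*

$$F(x)=\sum_{k=1}^s\lambda_{Fk}\,g_k(x)\qquad\forall F\in\mathcal F,\ x\in\Omega. \tag{5}$$

*In particular, $s\ge D$.*

*Proof.* By (ii) and Farkas' lemma, $[F]_l$ agrees on $Q$ with a nonnegative combination of the slacks plus a nonnegative constant. The constant is zero, because $F$ vanishes somewhere in $\Omega$. This gives (5). The last assertion holds since $\mathcal F$ spans a space of dimension $D$. □

Let $S_k=\{F:\lambda_{Fk}>0\}$ be the set of products whose derivation uses inequality $k$. We shall limit how much one such set can accomplish by comparing orders of vanishing at the vertices of $\Omega$.

For $F=F_{a,b}$ and $v\in\{0,1\}^n$, define vectors $c=c(F,v)$ and $d=d(F,v)$ by

$$(c_j,d_j)=(a_j,b_j)\ \text{ if } v_j=0,\qquad (c_j,d_j)=(b_j,a_j)\ \text{ if } v_j=1 .$$

Thus $c$ lists the exponents of the factors that vanish at $v$, and $d$ lists the others. We say that $F$ *leads* a set $S\subseteq\mathcal F$ at $v$ if $F\in S$ and $c(F,v)$ is lexicographically largest among the vectors $c(G,v)$, $G\in S$. Ties are allowed.

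**LEMMA 5.** *For every $F\in\mathcal F$ and every vertex $v$, there is a $k$ such that $F$ leads $S_k$ at $v$.*

*Proof.* Put $p_j=(\delta+1)^{n-j}$. For $0<\tau<1$, define $x(\tau)\in\Omega$ by $|x_j(\tau)-v_j|=\tau^{p_j}$. Then, for each $G\in\mathcal F$,

$$G(x(\tau))=(1+o(1))\,\tau^{\,p\cdot c(G,v)}\qquad\text{as }\tau\to0 .$$

By (5), there is a $k$ such that $\lambda_{Fk}g_k(x(\tau))\ge F(x(\tau))/s>0$ along some sequence $\tau\to0$. Hence $F\in S_k$. Along this sequence, each $G\in S_k$ satisfies

$$G(x(\tau))\ge\lambda_{Gk}g_k(x(\tau))\ge\frac{\lambda_{Gk}}{s\lambda_{Fk}}F(x(\tau)).$$

Therefore $p\cdot c(G,v)\le p\cdot c(F,v)$. Since all entries of these two vectors lie between $0$ and $\delta$, this is the required lexicographic inequality. □

Orders of vanishing are used in a related way in the tropical bounds of Shitov (2015). Our next step is a weighted covering argument, of the kind discussed by Fiorini *et al.* (2013). We assign weights to the pairs $(F,v)$ so that the leading pairs of any one set have total weight at most one.

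Fix an integer $h\ge1$, and let $\xi$ be uniformly distributed on $\{1-h,\dots,h\}$. For integers $i,i'\ge0$, put

$$\omega(i,i')=\Pr\big[\max\{0,i+\xi\}=i'\big],\qquad \Phi(i,i')=\sum_{z=0}^{i'}\omega(i,z)=\Pr[\xi\le i'-i].$$

Because $\xi$ and $1-\xi$ have the same distribution,

$$\Phi(i,i')+\Phi(i',i)=1. \tag{6}$$

It follows that, for every integer $z\ge0$,

$$\sum_{i+i'=z}\omega(i,i')=\sum_{i+i'=z}\Phi(i,i')-\sum_{i+i'=z-1}\Phi(i,i')=\frac{z+1}2-\frac z2=\frac12. \tag{7}$$

With $c=c(F,v)$ and $d=d(F,v)$, define

$$W(F,v)=\prod_{j\in N}\omega(c_j,d_j),\qquad t(F,v)=\big|\{j: h-1\le c_j<d_j\}\big| .$$

By (7), the pairs $(F,v)$ in which $F$ has a given type have total weight $2^n2^{-n}=1$. Hence $W/T$ is a probability distribution on $\mathcal F\times\{0,1\}^n$. Under it, the type $\alpha=c+d$ is uniform on $\{|\alpha|=\delta\}$. Given $\alpha$, a splitting $\alpha_j=c_j+d_j$ has probability $2\omega(c_j,d_j)$. We write $\mathrm E$ for expectation under this distribution.

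We need a standard concentration estimate of Littlewood-Offord type (compare Erdős, 1945), and include its proof.

**LEMMA 6.** *Let $Z_1,\dots,Z_n$ be independent integer random variables. Suppose that $r\ge1$ of them are each uniform on a set of at least $h+1$ consecutive integers. Then $\sum_jZ_j$ takes no value with probability greater than $5/(h\sqrt r)$.*

*Proof.* By conditioning on the other variables, we may assume that $r=n$. The case $r=1$ is clear. For a uniform distribution on $\ell\ge2$ consecutive integers, the characteristic function at $2\pi\theta$ has modulus $|f(\theta)|$, where $f(\theta)=\sin(\pi\ell\theta)/(\ell\sin\pi\theta)$. Let $|\theta|\le1/2$ and $\eta=\ell|\theta|$. We claim that $|f(\theta)|\le(1+\eta^2)^{-1/2}$.

If $\eta\ge1$, this follows from $|f(\theta)|\le1/(2\eta)$. If $\eta\le1$, then $f(\theta)\ge0$, and $f(\theta)$ is the average of $\cos(2\pi\theta z)$ over $z=-(\ell-1)/2,\dots,(\ell-1)/2$. Since $\cos\zeta\le1-2\zeta^2/\pi^2$ for $|\zeta|\le\pi$,

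$$f(\theta)\le1-\tfrac23(\ell^2-1)\theta^2\le1-\tfrac12\eta^2\le(1+\eta^2)^{-1/2}.$$

This proves the claim. For $r\ge2$, Fourier inversion and Bernoulli's inequality now bound each probability by

$$\int_{-1/2}^{1/2}(1+h^2\theta^2)^{-r/2}d\theta\le\int_{-\infty}^{\infty}\frac{d\theta}{1+rh^2\theta^2/2}=\frac{\pi\sqrt2}{h\sqrt r}<\frac5{h\sqrt r}.\qquad\square$$

**LEMMA 7.** *For every integer $h\ge1$,*

$$s\ge\frac{hT}{5}\,\mathrm E\sqrt{t}. \tag{8}$$

*Moreover, if $\operatorname{odd}(\alpha)$ denotes the number of odd entries of $\alpha$, then*

$$s\ge\sum_{|\alpha|=\delta}\gamma_{\operatorname{odd}(\alpha)}. \tag{9}$$

*Proof.* For (8), put $\psi(t)=h\sqrt t/5$. For (9), take $h=1$ and put $\psi(t)=\gamma_t$. In either case, we show that every nonempty $S\subseteq\mathcal F$ satisfies

$$\sum_{v}\ \sum_{F\text{ leads }S\text{ at }v}W(F,v)\,\psi(t(F,v))\le1. \tag{10}$$

Given $v$, set $S^0(v)=S$. For $j=1,\dots,n$, let $\bar c_j(v)$ and $\bar d_j(v)$ be the largest values of $c_j(G,v)$ and $d_j(G,v)$, respectively, over $G\in S^{j-1}(v)$, and let

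$$S^j(v)=\{G\in S^{j-1}(v): c_j(G,v)=\bar c_j(v)\}.$$

Then $S^n(v)$ is the set of products that lead $S$ at $v$. Define

$$P(v)=\prod_{j\in N}\Phi\big(\bar c_j(v),\bar d_j(v)\big).$$

The set $S^{j-1}(v)$ depends only on $v_1,\dots,v_{j-1}$. Hence, the $j$th factor of $P(v)$ depends only on $v_1,\dots,v_j$, and changing $v_j$ interchanges its two arguments. Summing over $v_n,v_{n-1},\dots,v_1$ in turn and using (6), we obtain

$$\sum_vP(v)=1 .$$

It therefore suffices to bound the inner sum in (10) by $P(v)$.

Fix $v$, and omit it from the notation for $\bar c$ and $\bar d$. The members of $S^n(v)$ all have $c=\bar c$. They have distinct vectors $d$, each satisfying $d\le\bar d$ and $|d|=\delta-|\bar c|$. If $P(v)=0$, all their weights vanish. Otherwise, let $Z_j$, $j\in N$, be independent, with

$$\Pr[Z_j=z]=\omega(\bar c_j,z)/\Phi(\bar c_j,\bar d_j),\qquad 0\le z\le\bar d_j .$$

Then

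$$\sum_{F\in S^n(v)}W(F,v)\le P(v)\,\Pr\Big[\sum_jZ_j=\delta-|\bar c|\Big]. \tag{11}$$

Call $j$ *active* if $h-1\le\bar c_j<\bar d_j$, and let $r$ be the number of active indices. Each $F\in S^n(v)$ has $t(F,v)\le r$. For active $j$, the variable $Z_j$ is uniform on the integers from $\bar c_j-h+1$ to $\min\{\bar d_j,\bar c_j+h\}$, of which there are at least $h+1$.

Consider first $\psi(t)=h\sqrt t/5$. If $r=0$, the inner sum in (10) is zero. If $r\ge1$, it is at most $P(v)$ by (11) and Lemma 6.

Next, let $h=1$ and $\psi(t)=\gamma_t$. A pair of positive weight has $d-c\in\{0,1\}^n$, so that

$$t(F,v)=\delta-2|c|=\operatorname{odd}(c+d). \tag{12}$$

We may assume that $S^n(v)$ has a member of positive weight. All such members have the same value $t=\delta-2|\bar c|$. The difference $Z_j-\bar c_j$ is uniform on $\{0,1\}$ for active $j$, and is zero otherwise. Hence, the probability in (11) equals $\binom rt2^{-r}$. For $r\ge t$, increasing $r$ by one multiplies this quantity by $(r+1)/(2(r+1-t))$. It is therefore largest at $r=2t$, where it equals $1/\gamma_t$. Again, the inner sum is at most $P(v)$.

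This proves (10). Summing (10) over the nonempty sets $S_k$ and applying Lemma 5 gives $s\ge T\,\mathrm E\,\psi(t)$. This is (8) in the first case and, by (12), it is (9) in the second. □

**THEOREM 1 (Size of Dominating Relaxations).**

(a) *A dominating relaxation without auxiliary variables has size at least $M$.*

(b) *For fixed $\delta$ and $n\to\infty$,*

$$s(n,\delta)=\left(\frac{4^\delta}{\binom{2\delta}\delta}+o(1)\right)\binom{n+\delta}{\delta}.$$

(c) *For all $n,\delta\ge1$, with $m=\min\{n,\delta\}$,*

$$\frac{\sqrt m}{700}\binom{n+\delta}\delta\le s(n,\delta)\le9m^{3/2}\ln(2m+1)\binom{n+\delta}\delta .$$

*Proof.* (a) Here each $g_k$ is a polynomial of degree at most $\delta$. Given $F=F_{a,b}\in\mathcal F$, use (5) to choose $k$ with $\lambda_{Fk}>0$ and $g_k\not\equiv0$. Then $0\le g_k\le F/\lambda_{Fk}$ on $\Omega$. Letting $x_j$ tend to $0$ or $1$, with the other coordinates fixed at generic values, shows that $x_j^{a_j}$ and $(1-x_j)^{b_j}$ divide $g_k$. These factors are pairwise coprime, so $F$ divides $g_k$. Since $F$ has degree $\delta$, the polynomial $g_k$ is a constant multiple of $F$. Distinct products thus require distinct inequalities.

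(b) The upper bound follows from Lemmas 1 and 2. Keeping only the binary vectors $\alpha$ in (9) gives $s\ge\gamma_\delta\binom n\delta$, which is the matching lower bound.

(c) The upper bound follows from Lemmas 1 and 3. For $n=1$, the lower bound follows from $s\ge D$. So let $n\ge2$.

Suppose first that $\delta\le6n$, so that $T\ge D/7$. For $\alpha$ uniform on $\{|\alpha|=\delta\}$,

$$\mathrm E\operatorname{odd}(\alpha)\ge n\Pr[\alpha_1=1]=\frac{n(n-1)\delta}{(n+\delta-1)(n+\delta-2)}\ge\frac{\delta}{98}\ge\frac m{98}.$$

Also, $\operatorname{odd}(\alpha)\le m$, and $\gamma_t\ge\sqrt t\ge t/\sqrt m$ for $0\le t\le m$. Hence (9) gives $s\ge T\sqrt m/98\ge D\sqrt m/686$.

Now suppose that $\delta>6n$, so that $m=n$. Choose $h=\lceil\delta/(6n)\rceil\ge2$, and put $\rho=3h-2$. Then $\rho\le\delta/(2n)+1\le2\delta/(3n)$, and so

$$\Pr[\alpha_j\ge\rho]=\prod_{i=1}^{n-1}\Big(1-\frac\rho{\delta+i}\Big)\ge1-\frac{n\rho}\delta\ge\frac13 .$$

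Condition on a value $\alpha_j\ge\rho$. Every splitting of positive weight has $d_j\le c_j+h$, and hence $c_j\ge(\rho-h)/2=h-1$. The truncation at zero in the definition of $\omega$ then has no effect. Consequently, $d_j-c_j$ is uniform on the $h$ integers in $\{1-h,\dots,h\}$ that have the parity of $\alpha_j$. At least $\lfloor h/2\rfloor\ge h/3$ of these are positive.

It follows that $\mathrm E\,t\ge n/9$. Since $t\le n$, we get $\mathrm E\sqrt t\ge\sqrt n/9$. Furthermore,

$$hT\ge\frac{\delta}{6(n+\delta)}\,D\ge\frac D7 .$$

Inequality (8) now yields $s\ge D\sqrt n/315$, which completes the proof. □

For multilinear terms, the minimum can be characterized exactly. Let $H$ be a family of nonempty subsets of $N$, identified with their incidence vectors. Define a *dominating relaxation for $H$* as before, except that $\mathcal F$ consists of the products whose type belongs to $H$, and the $X$-variables correspond to subsets of members of $H$. The constraints to be implied are then the $J$-set constraints of $H$, which form the complete edge relaxation of Del Pia and Khajavirad (2025).

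**THEOREM 2 (Multilinear Terms).** *The least size of a dominating relaxation for $H$ equals the minimum of $\sum_{B\in\mathcal B}2^{|B|}$ over all families $\mathcal B$ of subsets of $N$ such that each member of $H$ lies in a member of $\mathcal B$.*

*Proof.* Any such family gives a relaxation of the stated size, by (2) and (3). Conversely, consider a dominating relaxation for $H$ of size $s$. Identity (5) holds with the same proof. Let $B_k$ be the set of indices of the variables that occur in members of $S_k$.

If $g_k(v)>0$ at a vertex $v$, then every member of $S_k$ is positive at $v$. This determines $v_j$ for all $j\in B_k$. Hence $g_k$ is positive at no more than $2^{n-|B_k|}$ vertices, and

$$2^{-n}\sum_v\ \sum_{k:\,g_k(v)>0}2^{|B_k|}\le s .$$

Choose a vertex $v$ for which the inner sum is at most $s$. For each $J\in H$, some product $F$ of type $J$ has $F(v)=1$. By (5), there is a $k$ with $\lambda_{Fk}g_k(v)>0$, and then $J\subseteq B_k$. Thus $\{B_k:g_k(v)>0\}$ is an admissible family of cost at most $s$. □

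**REMARK 2.** *Cases in Which RLT Has Minimum Size.* Suppose that $N$ is partitioned into $\delta$ classes, and that each member of $H$ has exactly one index in each class. A set with $k_i$ indices in class $i$ contains at most $\prod_ik_i\le2^{-\delta}\prod_i2^{k_i}$ members of $H$. By Theorem 2, the minimum size is therefore $2^\delta|H|$. In particular, the system of bound factor constraints proposed for trilinear programs in Remark 2 of Sherali and Tuncbilek (1992) has minimum size, even when auxiliary variables are allowed.

If $H$ is the edge set of a graph, the usual $4|H|$ inequalities have minimum size if and only if the graph has no triangle. Indeed, a triangle permits $12$ inequalities to be replaced by $8$. Without triangles, $k$ vertices span at most $\lfloor k^2/4\rfloor\le2^k/4$ edges, by Mantel's theorem.

## 4. An Illustrative Example

Consider the quadratic program

$$\text{Minimize}\Big\{\sum_{1\le i<j\le7}(2x_i-1)(2x_j-1):\ x\in[0,1]^7\Big\},$$

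whose optimal value is $-3$. The relaxation LP($\Omega$) has $105$ bound factor constraints. They imply that each linearized term is at least $-1$. Writing $X_{ij}$ for the linearization of $x_ix_j$, all terms attain this value at the feasible point $x_i=1/2$, $X_{ii}=1/4$, $X_{ij}=0$ for $i\ne j$. The RLT bound is therefore $-21$.

Now take the cover formed by the seven squares $x_i^2$ and the seven triples

$$123,\quad145,\quad167,\quad246,\quad257,\quad347,\quad356,$$

which contain each pair exactly once. The system (2) has $7\cdot3+7\cdot8=77$ constraints. For each of these triples,

$$\sum_{\{p,q\}\subset\{i,j,k\}}(2x_p-1)(2x_q-1)=-1+4x_ix_jx_k+4(1-x_i)(1-x_j)(1-x_k).$$

The new bound is thus at least $-7$. This value is attained at $x_i=1/2$, $X_{ii}=1/4$, $X_{ij}=1/6$, $X_{ijk}=0$. Hence, with $28$ fewer constraints and seven more variables, the gap falls from $18$ to $4$. By (9), no dominating relaxation has fewer than $63$ constraints. If the squares are omitted, the count falls from $84$ to $56$, which is optimal by Theorem 2, since $2^k\ge\frac83\binom k2$ for all $k$.

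Savings also occur for $n=\delta=3$, the dimensions of the example of Sherali and Tuncbilek (1992). The cover $\{(2,2,2),(3,0,0),(0,3,0),(0,0,3)\}$ replaces their $56$ bound factor constraints by $39$.

**REMARK 3.** *Tightness for Higher Degrees.* On random objectives, the cover of Lemma 2 reduces the expected gap by a factor exponential in $\delta$. Fix $\delta\ge2$, let $n\to\infty$, and put $K=\binom n\delta$. For $J\subseteq N$, write $\chi_J=\prod_{j\in J}(2x_j-1)$. Consider minimizing $\phi_0=\sum_{|J|=\delta}\sigma_J\chi_J$ over $\Omega$, where the $\sigma_J$ are independent uniform signs. We use the standard fact that the largest of $R$ random variables, each a sum of at most $q$ independent uniform signs, has expectation at most $\sqrt{2q\ln R}$. The optimum is attained at a vertex and is nonpositive, and this fact shows that its expectation is at least $-\sqrt{2Kn\ln2}=-o(K)$.

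To bound LP($\Omega$), define a linear functional on polynomials of degree at most $\delta$. First reduce by $x_j^2=x_j$. Then assign to $\chi_J$ the value $1$ if $J=\emptyset$, the value $0$ if $0<|J|<\delta$, and the value $-\sigma_J$ if $|J|=\delta$. Each product in $\mathcal F$ reduces to zero or to a multilinear product of some order $i\le\delta$. In the latter case, its value is $2^{-i}$ if $i<\delta$, and $2^{-\delta}(1\pm1)$ if $i=\delta$. The functional is therefore feasible for (1), with objective value $-K$. The expected RLT gap is at least $(1-o(1))K$.

For the cover, assign each $J$ to one member $B\supseteq J$ of Rödl's family, and write $\phi_0=\sum_B\phi_B$ accordingly. The products of type $B$ sum to one, and $\phi_B$ is their linear combination with its vertex values as coefficients. Hence (2) implies that $[\phi_B]_l$ is at least the smallest of these $4^\delta$ values. Each value is a sum of at most $\binom{2\delta}\delta$ independent signs. Summing over $B$, the expected gap is at most

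$$(1+o(1))\,K\sqrt{\frac{4\delta\ln2}{\binom{2\delta}{\delta}}}\,.$$

As $n\to\infty$, the ratio of the two expected gaps therefore has upper limit $O(\delta^{3/4}2^{-\delta})$.

## 5. Conclusions and Further Considerations

The bound factor constraints of Sherali and Tuncbilek cannot be replaced by fewer inequalities in their own space of variables without loss of strength. Products of higher order, however, give a dominating relaxation that is smaller by a factor tending to $\binom{2\delta}{\delta}/2^\delta$, for fixed $\delta$ and $n\to\infty$. No other choice of auxiliary variables improves this factor. For all $n$ and $\delta$, the number of inequalities needed per monomial is polynomially bounded in $\min\{n,\delta\}$, and grows at least as its square root.

The two bounds in Theorem 1(c) differ by a factor of order $m\ln(2m+1)$, and we have not closed this gap. By Theorem 1(b), the lower bound has the correct order when $n$ is sufficiently large relative to $\delta$. We also do not know whether covers are exactly optimal when repeated indices occur, as Theorem 2 shows them to be for multilinear terms. Finally, the covers add variables while removing inequalities, and their effect on solution times has not been tested.

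## References

Averkov, G., B. Peters, and S. Sager (2019), Convexification of Polynomial Optimization Problems by Means of Monomial Patterns, arXiv:1901.05675.

Barros-González, A., J. González-Díaz, B. González-Rodríguez, and I. Rodríguez-Acevedo (2026), A Note on the Convergence Guarantees of RLT-Based Algorithms for Polynomial Optimization, arXiv:2606.21483.

Braun, G., S. Pokutta, and D. Zink (2014), Affine Reductions for LPs and SDPs, arXiv:1410.8816.

Dalkiran, E. and H.D. Sherali (2013), Theoretical Filtering of RLT Bound-Factor Constraints for Solving Polynomial Programming Problems to Global Optimality, *Journal of Global Optimization* **57**, 1147–1172.

Del Pia, A. and A. Khajavirad (2025), The Complete Edge Relaxation for Binary Polynomial Optimization, arXiv:2507.12831.

Erdős, P. (1945), On a Lemma of Littlewood and Offord, *Bulletin of the American Mathematical Society* **51**, 898–902.

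Erdős, P. and J. Spencer (1974), *Probabilistic Methods in Combinatorics*, Academic Press, New York.

Fiorini, S., V. Kaibel, K. Pashkovich, and D.O. Theis (2013), Combinatorial Bounds on Nonnegative Rank and Extended Formulations, *Discrete Mathematics* **313**, 67–83.

Garloff, J. (1986), Convergent Bounds for the Range of Multivariate Polynomials, in *Interval Mathematics 1985*, Lecture Notes in Computer Science **212**, Springer, Berlin, 37–56.

González-Rodríguez, B. and J. Naoum-Sawaya (2025), Degree Reduction Techniques for Polynomial Optimization Problems, *European Journal of Operational Research* **322**, 401–413.

Rödl, V. (1985), On a Packing and Covering Problem, *European Journal of Combinatorics* **6**, 69–78.

Sherali, H.D. and W.P. Adams (1990), A Hierarchy of Relaxations between the Continuous and Convex Hull Representations for Zero-One Programming Problems, *SIAM Journal on Discrete Mathematics* **3**, 411–430.

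Sherali, H.D., E. Dalkiran, and L. Liberti (2012), Reduced RLT Representations for Nonconvex Polynomial Programming Problems, *Journal of Global Optimization* **52**, 447–469.

Sherali, H.D. and C.H. Tuncbilek (1992), A Global Optimization Algorithm for Polynomial Programming Problems Using a Reformulation-Linearization Technique, *Journal of Global Optimization* **2**, 101–112.

Sherali, H.D. and C.H. Tuncbilek (1997), Comparison of Two Reformulation-Linearization Technique Based Linear Programming Relaxations for Polynomial Programming Problems, *Journal of Global Optimization* **10**, 381–390.

Shitov, Y. (2015), Tropical Lower Bounds for Extended Formulations, *Mathematical Programming* **153**, 67–74.

Yannakakis, M. (1991), Expressing Combinatorial Optimization Problems by Linear Programs, *Journal of Computer and System Sciences* **43**, 441–466.
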